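# Stationary states induced by weak Gaussian multiplicative noise in low-dimensional consensus systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness of a large distributed algorithm is usually judged by a variance. By this test, lattice consensus with random gains that conserve the network mean only on average has no stability margin in dimensions one and two. Allegra, Bamieh, Mitra and Sire found that its variance grows at an exponential rate $\gamma>0$, however weak the multiplicative noise.

In this paper we ask what the node values themselves do. We work on $\mathbb Z$ and $\mathbb Z^2$, with independent Gaussian noises and with mean gains given by a lazy, symmetric, finite-range random walk. We prove that sufficiently weak multiplicative noise creates a stationary state, although none exists when this noise is absent or strong. Bounded initial conditions are almost surely forgotten, at a rate at least of order $\gamma$. At weak noise the stationary values are nearly Cauchy, and on a range of large scales the field converges to Cauchy white noise as the noise strength tends to zero. Gaussian gains can be negative, and this makes the tail exponent strictly smaller than one. At fixed weak noise, the stationary average over a cube of $N$ nodes therefore diverges as a power of $N$.

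## 1 Introduction

Statistical physics offers two ways to describe a disordered system, through its moments or through a typical sample. Control theory mostly uses the first, because second moments of a linear system obey closed equations. This is how the dimensional limitations of consensus under additive noise were found [2].

Allegra, Bamieh, Mitra and Sire [1] extended that analysis to random gains. When the network mean is conserved only on average, they found that the second moment grows exponentially in dimensions $d\le2$ for every noise strength. They concluded that there is no stationary state. On finite networks, however, mean-square instability can signal heavy tails [3]. It is therefore natural to ask whether the infinite system really has no stationary state, and, if it has one, what an observer of that state would measure.

### 1.1 Example of a single node

Consider $u(t+1)=(1+\sigma g(t))u(t)+n(t)$, where $g$ and $n$ are independent standard Gaussian white noises. For $\sigma=0$ this is a random walk, and for $\sigma>0$ its variance grows like $(1+\sigma^2)^t$. Yet $\mathbb E\log|1+\sigma g|<0$ for small $\sigma>0$, so there is a stationary law, with a power tail [4].

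The example does not settle the lattice problem. Averaging over neighbors weakens the negative logarithmic drift, and an infinite lattice offers infinitely many places for rare amplification.

### Stability in law and the sign of the gains

For nonnegative gains, the response of the system is a directed polymer partition function. Its exponential decay is known in $d=1$ [5, 6] and $d=2$ [7], and the planar rate has been determined with increasing precision [8, 9, 10]. The closest work is that of Dunlap and Mukherjee [11]. They constructed stationary solutions of the stochastic heat equation with both kinds of noise, and found Cauchy marginals in strong disorder.

These works rely on a positive propagator, which the Gaussian model of [1] lacks. Polymers with signed or complex weights have been solved on trees [12], but we know of no decay theorem for them in the plane.

Taking absolute values loses too much. For the planar Laplacian with gain $\kappa$ and link noise of total variance $\sigma^2$ per node, it raises the mean row sum by $e^{-(2\kappa^2+o(1))/\sigma^2}$. The decay rate we seek is only of order $\gamma\asymp e^{-8\pi\kappa/\sigma^2}$, so cancellations have to be used.

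For the model of Section 2.1 in $d=1,2$ and small $\sigma>0$, we obtain three results.

1. A stationary state exists. The moment of order $1/2$ of the response decays at a rate comparable to $\gamma$. This is the order known for positive planar polymers [9, 10].
2. Convex combinations of up to $\exp(e^{c/\sigma^2})$ stationary values are Cauchy, up to an error $e^{-c/\sigma^2}$. This leads to a white noise limit as $\sigma\to0$.
3. At fixed $\sigma$ the tail exponent $\alpha$ is strictly less than one, and the mean over a cube of $N$ nodes has size $N^{1/\alpha-1+o(1)}$. This effect comes from the changes of sign.

### 1.2 Plan of the article

Section 2 defines the system and recalls its second moment. Section 3.1 establishes stability, using the fractional moment and coarse-graining scheme of [7, 8], time strips as in [9], and a third moment expansion of the kind developed in [13]. To these we add a cancellation estimate and a change of measure built from an exact identity on a torus. Section 3.2 treats the Cauchy law, whose link with a martingale bracket is due to [11]. Section 3.3 treats the tail exponent. Each of the three parts ends with the theorem it proves.

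## 2 The average-conserved algorithm in a Gaussian environment

### 2.1 Definition of the system

Let $d\in\{1,2\}$. Let $p$ be a symmetric, finitely supported probability on $\mathbb Z^d$, with $p_0>0$, whose support generates $\mathbb Z^d$. Let $a_z\ge0$ satisfy $\sum_z a_z^2=1$, with $a_z=0$ whenever $p_z=0$. The algorithm is

$$u(t+1)=M(t)u(t)+n(t),\qquad M_{x,x+z}(t)=p_z+\sigma a_z\,g_{x,z}(t).\tag{1}$$

The $g_{x,z}(t)$ are standard Gaussian, and the $n_x(t)$ are centered Gaussian with variance $\sigma_n^2>0$. All are independent.

This is the asymmetric, average-conserved model of [1]. In the notation used there, $p_0=\langle V\rangle$ and $\sigma a_0=\sigma_V$, while $p_z=\langle\xi\rangle\mathrm K_z$ and $\sigma a_z=\sigma_\xi\mathrm K_z$ for $z\ne0$. Thus $\sigma^2=\sigma_V^2+\sigma_\xi^2\|\mathrm K\|^2$.

We write $P=\mathbb EM$, and $g$ denotes an independent standard Gaussian variable. Unless stated otherwise, constants $c,C>0$ and the meaning of "small $\sigma$" depend only on $p$ and $a$. We use the standard heat kernel estimates [14]

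$$p^{*t}(x)\le C(t+1)^{-d/2}e^{-c|x|^2/(t+1)},\qquad r_t:=\sum_xp^{*t}(x)^2=p^{*2t}(0)\asymp(t+1)^{-d/2}.\tag{2}$$

### 2.2 The response and its total mass

Extend the noises to negative times. The candidate stationary solution is

$$u^*(t)=\sum_{k\ge0}M(t-1)\cdots M(t-k)\,n(t-k-1),\tag{3}$$

and we abbreviate $u^*=u^*(0)$. Let $M_1,M_2,\dots$ be independent copies of $M$. For a finitely supported row vector $f$, set

$$Z_t=M_1\cdots M_t,\qquad v_t=fZ_t,\qquad W_t=\sum_xv_t(x),\qquad S=\sum_{t\ge0}\|v_t\|_2^2 .$$

We call $v_t$ the response, and take $f=\delta_0$ unless another choice is specified. Given the past, $W_{t+1}-W_t$ is centered Gaussian with variance $\sigma^2\|v_t\|_2^2$. Whenever (3) converges, conditioning on the matrices gives

$$\sum_xf_xu^*_x\ \overset{\rm law}{=}\ \sigma_n\sqrt S\,g.\tag{4}$$

### 2.3 Growth of the second moment

Variation of constants expresses the response as a sum of orthogonal terms:

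$$v_t(y)=p^{*t}(y)+\sigma\sum_{j<t}\sum_{x,z}a_z\,v_j(x)\,g_{x,z}(j+1)\,p^{*(t-1-j)}(y-x-z).\tag{5}$$

Hence $\mathbb E\|v_t\|_2^2=r_t+\sigma^2\sum_{j<t}r_{t-1-j}\,\mathbb E\|v_j\|_2^2$. Define $\gamma>0$ by

$$\sigma^2R(\gamma)=1,\qquad R(\omega)=\sum_{t\ge0}e^{-\omega(t+1)}r_t .$$

Then $e^\gamma$ is the eigenvalue $\lambda_{\max}$ of [1]. One has $\gamma\asymp\sigma^4$ in $d=1$ and $\log(1/\gamma)\asymp\sigma^{-2}$ in $d=2$. In both cases $\sqrt\gamma\le C\sigma^2$ for small $\sigma$.

By (2), $-R'(\omega)\asymp\omega^{d/2-2}$ on $(0,1]$. Therefore

$$R(\omega')-R(\omega)\ge c\,\omega^{d/2-1}\log(\omega/\omega'),\qquad 0<\omega'<\omega\le1.\tag{6}$$

The recursion shows that $\sum_te^{-\omega t}\,\mathbb E\|v_t\|_2^2<\infty$ for $\omega>\gamma$, so $\mathbb EW_t^2\le e^{(\gamma+o(1))t}$. Since $\mathbb EW_t=1$, Hölder's inequality gives, for $0<s<1$,

$$1\le(\mathbb E|W_t|)^{2-s}\le e^{(1-s)(\gamma+o(1))t}\;\mathbb E|W_t|^s.\tag{7}$$

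## 3 Stationary behavior of the node values

### 3.1 Phase diagram in law

Let $p_{\min}$ be the smallest positive value of $p$. Replace every $g_{x,z}(t)$ by its truncation

$$\tilde g=g\,\mathbf 1\{|g|\le p_{\min}/\sigma\},$$

and mark the resulting objects with a tilde. Then $\tilde M$ has nonnegative entries and $\mathbb E\tilde M=P$. The number $\rho=\mathbb E\tilde g^2$ satisfies $1-\rho\le e^{-c/\sigma^2}$ for small $\sigma$.

#### 3.1.1 Cancellation of the negative gains

We first compare $Z$ and $\tilde Z$ over a time of order $1/\gamma$. Fix $A\ge A_0$, where $A_0$ is a large constant, and an integer $T_0\in[A/\gamma,2A/\gamma]$. With the weight $w(y)=e^{3|y|/\sqrt{T_0}}$, put

$$h_t=\mathbb E\sum_y w(y)v_t(y)^2,\qquad k_t=\mathbb E\sum_y w(y)\big(v_t(y)-\tilde v_t(y)\big)^2,$$

$$r_t^w=\sum_y w(y)p^{*t}(y)^2,\qquad \sigma_w^2=\sigma^2\sum_za_z^2w(z).$$

For real numbers $v,\tilde v$ we have

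$$\mathbb E(vg-\tilde v\tilde g)^2=\rho(v-\tilde v)^2+(1-\rho)v^2.$$

Apply (5) to both models and use $w(x+y)\le w(x)w(y)$. This yields

$$h_t\le r_t^w+\sigma_w^2\sum_{j<t}r^w_{t-1-j}h_j,\qquad k_t\le\sigma_w^2\sum_{j<t}r^w_{t-1-j}\big(k_j+(1-\rho)h_j\big).\tag{8}$$

For $t\le2T_0$, (2) gives $r_t^w\le r_t+C(t+1)^{(1-d)/2}T_0^{-1/2}$. Also $T_0^{-1/2}\le\sqrt{\gamma/A}\le CA^{-1/2}\sigma^2$. Consequently

$$\Gamma:=\sigma_w^2\sum_{t\le2T_0}e^{-2\gamma(t+1)}r_t^w\le\big(1+CA^{-1/2}\sigma^2\big)\,\sigma^2\Big[R(2\gamma)+CA^{-1/2}\gamma^{d/2-1}\Big].$$

By (6), $R(2\gamma)\le\sigma^{-2}-c\gamma^{d/2-1}$, and $\gamma^{d/2-1}\ge1$. We can thus fix $A_0$ so that $\Gamma\le1-c\sigma^2$.

Multiply (8) by $e^{-2\gamma t}$ and sum over $t$. We obtain

$$\sum_{t\le2T_0}h_t\le Ce^{8A}\sigma^{-4},\qquad\sum_{t\le2T_0}k_t\le Ce^{8A}(1-\rho)\sigma^{-6}.\tag{9}$$

Some integer $T\in[T_0,2T_0]$ therefore has $k_T\le Ce^{8A}(1-\rho)\sigma^{-6}/T_0$. Since $d\le2$, we have $\sum_ye^{-|y|/\sqrt{T_0}}\le CT_0$. The Cauchy–Schwarz inequality now gives

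$$\mathbb E\sum_y|Z_T(0,y)-\tilde Z_T(0,y)|\,e^{|y|/\sqrt{T_0}}\le\varepsilon:=e^{-c_1/\sigma^2}.\tag{10}$$

Here $c_1>0$ is a constant and $\sigma$ is small, depending also on $A$. The point is that (10) bounds the error of a whole block of $T$ steps.

#### 3.1.2 Fluctuations on a torus

Run the truncated model on a cubic torus with $N$ sites. For $B\ge1$ put

$$L=\lceil B/\gamma\rceil,\qquad \nu=N\gamma^{d/2},\qquad X=\frac1N\sum_{x,y}\tilde Z_L(x,y).$$

Then $X\ge0$ and $\mathbb EX=1$. We show that there is a constant $\nu_B$ such that, for small $\sigma$,

$$\mathbb E\sqrt X\le1-cB^2/\nu\qquad\text{whenever }\nu\ge\nu_B,\tag{11}$$

with $c$ independent of $B$.

We may assume $\nu\ge3B$. By periodizing (2), the torus analogue $r'_t$ of $r_t$ satisfies $r_t\le r'_t\le r_t+C/N$. For $t\le L$, the torus heat kernel is at most $C(t+1)^{-d/2}$.

Write $\tilde\sigma^2=\rho\sigma^2$. Then $\mathbb E\tilde M^{\otimes2}=P\otimes P+\mathcal D$, where the *contact* $\mathcal D$ moves two replicas from a common site $x$ to $x+z$ with weight $\tilde\sigma^2a_z^2$. Because $\mathbb E\tilde g^3=0$, the matrix $\mathbb E\tilde M^{\otimes3}$ is $P^{\otimes3}$ plus one copy of $\mathcal D\otimes P$ for each of the three pairs.

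A *run* is a maximal sequence of contacts of one pair, uninterrupted by contacts of another pair. Let $U(n)$ be the total weight of runs whose first and last contacts are $n$ steps apart, starting from a given common site. Then

$$U(0)=\tilde\sigma^2,\qquad U(n)=\tilde\sigma^2\sum_{j<n}U(j)\,r'_{n-1-j}.$$

**The variance.** The replicas start independently and uniformly, so

$$\mu_2:=\mathbb E(X-1)^2=\frac1N\sum_{n<L}(L-n)U(n).$$

Define $\tilde\gamma$ by $\tilde\sigma^2R(\tilde\gamma)=1$. Since $R(\tilde\gamma)-R(\gamma)=(\rho^{-1}-1)\sigma^{-2}\to0$, (6) gives $\gamma/2\le\tilde\gamma\le\gamma$.

Consider the renewal process with step law $\tilde\sigma^2e^{-\tilde\gamma j}r_{j-1}$, $j\ge1$. Its mean step is $-\tilde\sigma^2R'(\tilde\gamma)\le C\tilde\sigma^2\gamma^{d/2-2}$. The probability that $n$ is a renewal time is at most $U(n)/\tilde\sigma^2$. Wald's identity therefore gives $\sum_{n\le L/2}U(n)\ge cL\gamma^{2-d/2}$, whence

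$$\mu_2\ge cB^2/\nu.\tag{12}$$

**The third moment.** In the expansion of $\mathbb EX^3$, the terms with no run sum to $1$, and those with one run sum to $3\mu_2$. Thus $\mu_3:=\mathbb E(X-1)^3$ is the sum of the terms with $k\ge2$ runs. Their pairs can be chosen in $3\cdot2^{k-1}$ ways.

Let $b_j\ge1$ be the time from the last contact of run $j-1$ to the first contact of run $j$. We sum over positions backwards, starting from the last run.

For $j\ge3$, the replica absent from run $j-1$ takes part in run $j$, and it has moved freely since run $j-2$. Requiring it to meet its partner costs at most $C(b_{j-1}+b_j)^{-d/2}$. For $j=1$ and $j=2$ the meeting costs $1/N$, because one replica is still uniformly distributed.

The first contact has at most $L$ possible times, and the durations and gaps add up to at most $L$. For $\omega>0$ and $\hat U=\sum_ne^{-\omega n}U(n)$, it follows that

$$\mu_3\le\frac{Le^{\omega L}}{N^2}\sum_{k\ge2}3\cdot2^{k-1}\hat U^k\sum_{b_2,\dots,b_k=1}^L\ \prod_{j=3}^k\frac{Ce^{-\omega(b_{j-1}+b_j)/2}}{(b_{j-1}+b_j)^{d/2}}.\tag{13}$$

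Each factor in the product is at most $C\omega^{d/2-1}/(b_{j-1}+b_j)$. By Hilbert's inequality, the matrix $(1/(b+b'))_{b,b'\ge1}$ has norm at most $\pi$ on $\ell^2$. The inner sum is thus at most $L(C\omega^{d/2-1})^{k-2}$.

Take $\omega=C_1\gamma$. For large $C_1$, the recursion for $U$ and (6) give

$$\hat U^{-1}\ge R(\gamma)-R(\omega)-\frac C{N\omega}\ge\omega^{d/2-1}(c\log C_1-C).$$

We fix $C_1$ so that the resulting geometric series in (13) has ratio at most $1/2$. As $\omega L\le2C_1B$, we obtain $\mu_3\le C_B/\nu^2$, with $C_B$ depending also on $B$.

By (12), $\mu_3\le\mu_2$ once $\nu$ exceeds some $\nu_B$. The Cauchy–Schwarz inequality then gives

$$1-\mathbb E\sqrt X=\tfrac12\mathbb E(\sqrt X-1)^2\ge\tfrac14\,\mathbb E\frac{(X-1)^2}{1+X}\ge\frac{\mu_2^2}{4(2\mu_2+\mu_3)}\ge\frac{\mu_2}{12},$$

which proves (11).

#### 3.1.3 A rare event that carries the mass

Fix $\delta\in(0,1)$. We shall choose an integer $K$, then $B$, then an integer $J$. Set

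$$T_0=JL,\qquad A=JB,\qquad\ell=\lceil\sqrt{T_0}\rceil,\qquad Q_j=\ell j+\{0,\dots,\ell-1\}^d\quad(j\in\mathbb Z^d).$$

Note that $A/\gamma\le T_0\le2A/\gamma$. Wrap the box $[-K\ell,K\ell)^d$ into a torus, using the variables $\tilde g_{x,z}(t)$ with $x$ in the box. This torus has $\sqrt{JB}\le\nu\le32K^2JB$.

Let $X_1,\dots,X_J$ be the copies of $X$ in successive time strips of length $L$, and let $Y=X_1\cdots X_J$. Take $J$ so large that $\nu\ge\nu_B$ and $A\ge A_0$. Then (11) gives

$$\mathbb E\sqrt Y\le e^{-cB/K^2}.$$

For every torus site $x$ and bounded measurable $F$,

$$\mathbb E\Big[F(X_1,\dots,X_J)\sum_y\tilde Z^{\rm torus}_{T_0}(x,y)\Big]=\mathbb E\big[F(X_1,\dots,X_J)\,Y\big].\tag{14}$$

It suffices to check this for $F=\prod_iF_i(X_i)$. By translation invariance, the expectation of $F_J(X_J)$ times a row sum of the last strip does not depend on the row. It therefore equals its average over rows, which is $\mathbb E[F_J(X_J)X_J]$. Removing the strips one at a time proves (14).

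Let $\mathcal E=\{Y>1\}$. Both $\mathbb P(\mathcal E)$ and $\mathbb E[Y\mathbf 1_{\mathcal E^c}]$ are at most $\mathbb E\sqrt Y$.

Now return to $\mathbb Z^d$. Paths that stay in the box have the same nonnegative weights as on the torus. Paths from $x\in Q_0$ that leave the box by time $T_0$ have total mean weight at most $C/K^2$, by Kolmogorov's inequality. Choosing $K$ and then $B$ large, we conclude that

$$\mathbb P(\mathcal E)\le\delta,\qquad\mathbb E\Big[\mathbf 1_{\mathcal E^c}\sum_y\tilde Z_t(x,y)\Big]\le\delta\qquad(x\in Q_0,\ t\ge T_0).\tag{15}$$

Times $t>T_0$ are covered because the total mass is a martingale.

#### 3.1.4 Coarse graining and the stationary state

Take $T$ from (10). Let $G=\delta$ on $\mathcal E$ and $G=1$ elsewhere, so that $\mathbb EG^{-1}\le2$. Once $\varepsilon\le\delta$, the estimates (2), (10) and (15) give

$$\beta_j:=\max_{x\in Q_0}\mathbb E\Big[G\sum_{y\in Q_j}|Z_T(x,y)|\Big]\le\min\big(3\delta,\,Ce^{-|j|}\big),$$

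with $C$ independent of $\delta$. We fix $\delta$ so that this bound forces $\sum_j\sqrt{2\beta_j}\le1/2$. The numbers $K,B,J,A$ now depend only on $p$ and $a$, and $T\asymp1/\gamma$.

Write $Z_{mT}=Z^{(1)}\cdots Z^{(m)}$ as a product of independent blocks. Then $\|v_{mT}\|_1$ is at most the sum over $j_1,\dots,j_m$ of

$$\Pi=\sum_{x_1\in Q_{j_1},\dots,x_m\in Q_{j_m}}\ \prod_{i=1}^m|Z^{(i)}(x_{i-1},x_i)|,\qquad x_0=j_0=0.$$

Let $G_i$ be $G$ shifted to the $i$th time block and to the cell $Q_{j_{i-1}}$. By the Cauchy–Schwarz inequality and independence,

$$\mathbb E\sqrt\Pi\le\Big(\mathbb E\prod_iG_i^{-1}\Big)^{1/2}\Big(\mathbb E\Big[\Pi\prod_iG_i\Big]\Big)^{1/2}\le\prod_i\sqrt{2\beta_{j_i-j_{i-1}}}.$$

Sum over the cells, using subadditivity of the square root. By linearity in $f$, every finitely supported $f$ satisfies

$$\mathbb E\|v_{mT}\|_1^{1/2}\le2^{-m}\sum_x|f_x|^{1/2}.\tag{16}$$

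Writing each block as $\tilde Z^{(i)}+(Z^{(i)}-\tilde Z^{(i)})$ and using (10), we also get

$$\mathbb E\|v_{mT}-\tilde v_{mT}\|_1\le\big((1+\varepsilon)^m-1\big)\|f\|_1.\tag{17}$$

One step multiplies the conditional mean of $\|v_t\|_1$ by at most $C$. Hence (16) extends to all times, at the cost of a factor depending on $\sigma$.

The terms of (3) therefore have summable moments of order $1/2$. The series converges almost surely and solves (1). Next,

$$u(t)-u^*(t)=M(t-1)\cdots M(0)\,\big(u(0)-u^*(0)\big).$$

Suppose that $u(0)$ is independent of the later noise and has uniformly bounded moments of order $1/2$. Then $\mathbb E|u_x(t)-u^*_x(t)|^{1/2}=O(t^d2^{-t/T})$, and the Borel–Cantelli lemma gives almost sure exponential convergence. In the other direction, (7) with $s=1/2$ shows that $\mathbb E\|v_t\|_1^{1/2}\ge e^{-(\gamma/2+o(1))t}$.

#### 3.1.5 Zero noise and strong noise

Given the matrices and the initial state, $u_0(t)$ is Gaussian. Its conditional variance has the law of $\sigma_n^2\sum_{j<t}\|v_j\|_2^2$. For $\sigma=0$ this sum diverges, by (2).

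Suppose instead that $\sigma a_z\ge2$ for some $z$. Given the past, $v_{t+1}((t+1)z)$ is Gaussian with standard deviation at least $2|v_t(tz)|$. So $|v_t(tz)|$ stochastically dominates a product of $t$ independent copies of $2|g|$. Since $\mathbb E\log(2|g|)=0.057\ldots>0$, the sum diverges again.

**Theorem 1.** *For the model of Section 2.1 there are $\sigma_0,c>0$ such that the following hold.*

*(a) If $0<\sigma<\sigma_0$, the response to $f=\delta_0$ satisfies*

$$-\frac\gamma2\le\liminf_{t\to\infty}\frac1t\log\mathbb E\|v_t\|_1^{1/2}\le\limsup_{t\to\infty}\frac1t\log\mathbb E\|v_t\|_1^{1/2}\le-c\gamma .$$

*(b) If $0<\sigma<\sigma_0$, then (3) is a stationary solution with $\mathbb E|u^*_0|^{1/2}<\infty$. Let $u(0)$ be independent of the noise at times $t\ge0$, with $\sup_x\mathbb E|u_x(0)|^{1/2}<\infty$. Then almost surely, for every $x$,*

$$\limsup_{t\to\infty}\frac1t\log|u_x(t)-u_x^*(t)|\le-c\gamma .$$

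*In particular, the invariant law is unique among laws with this moment bound.*

*(c) If $\sigma=0$ or $\sigma\max_za_z\ge2$, then $|u_0(t)|\to\infty$ in probability from any initial state independent of the noise. There is then no invariant law.*

### 3.2 Cauchy statistics of weighted averages

Set $\tau_t=\sigma^2\sum_{j<t}\|v_j\|_2^2$. By (4), the variable $(\sigma/\sigma_n)\sum_x f_xu^*_x$ has the law of $\sqrt{\tau_\infty}\,g$.

By Minkowski's inequality and (9), the conditional mean of $\tau_{(k+1)T}-\tau_{kT}$ at time $kT$ is at most $C\sigma^{-2}\|v_{kT}\|_1^2$. Jensen's inequality and (16) then give

$$\mathbb E(\tau_\infty-\tau_{mT})^{1/4}\le C\sigma^{-1/2}\,2^{-m}\sum_x|f_x|^{1/2}.\tag{18}$$

#### 3.2.1 A single average

Put $m=\lceil\varepsilon^{-1/2}\rceil$ and $\eta=\varepsilon^{1/4}$. Let $f$ be a probability vector on at most $2^m$ sites, so that $\sum_x\sqrt{f_x}\le2^{m/2}$.

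Realize each $g_{x,z}(t)$ as the increment of a Brownian motion over $[t-1,t]$. Then $W$ extends to a continuous martingale, whose bracket at integer times is $\tau_t$. By the Dambis–Dubins–Schwarz theorem, $W=1+\mathcal B(\langle W\rangle)$ for a Brownian motion $\mathcal B$. Let $H_y$ be the time at which $\mathcal B$ first hits $-y$.

Since $\tau_\infty<\infty$ and $W_t\to0$, we have $\tau_\infty\ge H_1$.

For an upper bound, note that $\tilde W_{mT}\ge0$. By (17), the negative part of $W_{mT}$ has mean at most $C\sqrt\varepsilon$. Doob's inequality gives

$$\mathbb P(H_{1+\eta}\le\tau_{mT})\le\mathbb P\Big(\inf_{t\le mT}W_t\le-\eta\Big)\le C\eta .$$

By (18), $\mathbb P(\tau_\infty-\tau_{mT}>\eta)\le\eta$ for small $\sigma$.

Now $H_1$ has the law of $g^{-2}$, and $H_{1+\eta}-H_1$ has the law of $\eta^2g^{-2}$. The events $\{H_1<\sqrt\eta\}$ and $\{H_{1+\eta}-H_1>\eta\}$ thus each have probability at most $\sqrt\eta$. Altogether, with probability at least $1-C\sqrt\eta$,

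$$1\le\tau_\infty/H_1\le1+2\sqrt\eta .$$

Centered Gaussian laws with such a ratio of variances are within $C\sqrt\eta$ in total variation. Finally, $\sqrt{H_1}\,g$ is standard Cauchy. The law of $\sqrt{\tau_\infty}\,g$ is therefore within $C\varepsilon^{1/8}$ of the standard Cauchy law.

#### 3.2.2 Large-scale limit

Let $\varphi$ be continuous with compact support in $\mathbb R^d$. Take

$$f_x=D^{-d}\varphi(x/D),\qquad\gamma^{-2}\le D\le\exp(\varepsilon^{-1/10}).$$

For small $\sigma$, the support of $f$ has a size allowed in Section 3.2.1. Fix $\theta>0$ and write

$$\varphi=(\varphi-\theta)_+-(-\varphi-\theta)_++\chi,\qquad|\chi|\le\theta .$$

By Section 3.2.1, the positive and negative parts of $\chi$ contribute asymptotically Cauchy variables of scale $O(\theta)$. Each of the first two terms also contributes a Cauchy variable in the limit, with scale equal to its $L^1$ norm.

These two main contributions are asymptotically independent. Their lattice supports are separated by a distance proportional to $D$. Cut the series (3) after $\lfloor D^{1/3}\rfloor T=O(D^{5/6})$ terms. The two truncated sums then use disjoint sets of noise variables, and (18) shows that the remainders tend to zero in probability.

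Scales of independent Cauchy variables add. Letting $\sigma\to0$ and then $\theta\to0$ proves the second part of the following result.

**Theorem 2.** *For the model of Section 2.1 there is $c>0$ such that the following hold.*

*(a) For small $\sigma>0$ and every probability vector $f$ on at most $\exp(e^{c/\sigma^2})$ sites, the law of $(\sigma/\sigma_n)\sum_xf_xu_x^*$ is within $e^{-c/\sigma^2}$ of the standard Cauchy law in total variation.*

*(b) Let $\sigma\to0$ with $\gamma^{-2}\le D\le\exp(e^{c/\sigma^2})$. For every continuous, compactly supported $\varphi:\mathbb R^d\to\mathbb R$,*

$$\mathbb E\exp\Big(\frac{i\sigma}{\sigma_nD^d}\sum_x\varphi(x/D)\,u_x^*\Big)\longrightarrow\exp\Big(-\int|\varphi|\Big).$$

*That is, the rescaled field converges to Cauchy white noise in finite-dimensional distributions.*

### 3.3 Tail exponent and size dependence of the network mean

We now fix a small $\sigma>0$, on which constants may depend. For $f=\delta_0$ define

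$$\alpha=\sup\Big\{s>0:\ \sup_t\mathbb E\|v_t\|_\infty^s<\infty\Big\}.$$

By (17), $\mathbb E\|v_{mT}\|_1\le(1+\varepsilon)^m$. Interpolation with (16) gives

$$\mathbb E\|v_{mT}\|_1^{1-\varepsilon}\le(1+\varepsilon)^m\,2^{-2\varepsilon m}\le1 .$$

Hence $\alpha\ge1-\varepsilon$.

#### 3.3.1 Effect of the changes of sign

For nonnegative gains, $\mathbb E|W_t|=1$ at all times. We show that for Gaussian gains this quantity grows exponentially.

Almost surely $W_t\ne0$ at integer times. Given the past, $W_{t+1}/W_t$ has the law of $1+\zeta_tg$, where $\zeta_t=\sigma\|v_t\|_2/|W_t|$. For $\zeta>0$ define

$$\phi(\zeta)=\log\mathbb E|1+\zeta g|,\qquad\psi(\zeta)=\frac{\mathbb E\big[|1+\zeta g|\log|1+\zeta g|\big]}{\mathbb E|1+\zeta g|}.$$

Both functions are continuous, tend to zero at $0$, and equal $\log\zeta+O(1)$ at infinity. Moreover $\phi>0$, because $1+\zeta g$ can be negative. For every $\theta>0$ there is therefore a constant $C_\theta$ with

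$$\psi\le\theta+C_\theta\,\phi.$$

Let $\Phi_t=\sum_{j<t}\phi(\zeta_j)\ge0$. Then $|W_t|e^{-\Phi_t}$ is a martingale of mean one. Fix $t=mT$ and let $\mathbb Q$ be the probability with this density. By (16),

$$\mathbb E_{\mathbb Q}\,e^{\Phi_t}=\mathbb E|W_t|<\infty,\qquad\mathbb E_{\mathbb Q}|W_t|^{-1/2}\le\mathbb E|W_t|^{1/2}\le2^{-m}.$$

Under $\mathbb Q$, the increment $\log|W_{j+1}/W_j|$ has conditional mean $\psi(\zeta_j)$. Its conditional absolute mean is at most $C(1+\phi(\zeta_j))$, so it is integrable. Two applications of Jensen's inequality give

$$2m\log2\le\mathbb E_{\mathbb Q}\log|W_t|\le\theta t+C_\theta\,\mathbb E_{\mathbb Q}\Phi_t\le\theta t+C_\theta\log\mathbb E|W_t| .$$

With $\theta=(\log2)/T$, this shows that $\mathbb E|W_{mT}|$ grows exponentially in $m$.

If $\alpha\ge1$, then $\mathbb E|W_t|^s=O(t^d)$ for every $s<1$, since $v_t$ is supported on $O(t^d)$ sites. Letting $s\uparrow1$ in (7) would make $\mathbb E|W_t|$ subexponential. We conclude that $\alpha<1$.

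#### 3.3.2 Power tail and growth of the mean

Let $\bar u_N$ be the average of $u^*$ over a cube of $N$ sites.

**Upper bounds.** Take $1/2<s<\alpha$. Interpolating between (16) and a bounded higher moment shows that $\mathbb E\|v_t\|_\infty^s$ decays exponentially. So does $\mathbb E\|v_t\|_2^s$. By (4) and subadditivity of the $s$th power,

$$\mathbb E|u_0^*|^s<\infty,\qquad\mathbb E|\bar u_N|^s\le N^{1-s}\,\mathbb E|u_0^*|^s.\tag{19}$$

**Lower bounds.** Take $\alpha<s<1$ and fix $z$ with $a_z>0$. For every $y_0$, the quantity $y^s\,\mathbb P(\|v_t\|_\infty\ge y)$ is unbounded over $t\ge0$ and $y\ge y_0$. Otherwise all moments of order below $s$ would be bounded. We can therefore choose $t_0$ and $\Lambda>1$ such that

$$\mathbb P\Big(\tfrac12\sigma a_z\|Z_{t_0}(0,\cdot)\|_\infty\ge\Lambda\Big)\ge2\Lambda^{-s}.\tag{20}$$

Now let $f$ be arbitrary, and let $x$ be a site determined by the past at time $t$. Put $Z'=M_{t+2}\cdots M_{t+1+t_0}$, and let $x'$ maximize $|Z'(x+z,\cdot)|$. The site $x'$ does not depend on $g_{x,z}(t+1)$. The value $v_{t+1+t_0}(x')$ is an affine function of that variable, with slope

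$$\sigma a_z\,v_t(x)\,Z'(x+z,x').$$

We have $\mathbb P(|g+y|\ge1/2)\ge1/2$ for every real $y$. Together with (20), this shows that

$$|v_{t+1+t_0}(x')|\ge\Lambda|v_t(x)|$$

with conditional probability at least $\Lambda^{-s}$.

Repeat this $k$ times, starting from a site $x$ at time zero. We obtain an event of probability at least $\Lambda^{-sk}$ on which $\sqrt S\ge\Lambda^k|f_x|$. The event depends only on gains within distance $O(k)$ of $x$.

For $f=\delta_0$, (4) now bounds $\mathbb P(|u_0^*|>y)$ below by a positive multiple of $y^{-s}$, for $y\ge1$.

For $f$ uniform on the cube, fix $\theta\in(0,1)$ and take

$$k=\Big\lfloor\frac{(1-\theta)\log N}{s\log\Lambda}\Big\rfloor .$$

The cube contains of order $N/k^d$ starting points whose events are independent. Each event has probability at least $N^{\theta-1}$. With probability tending to one, therefore,

$$\sqrt S\ge\Lambda^{-1}N^{(1-\theta)/s-1}.$$

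Combine this with (4), and apply Markov's inequality to (19). Letting $s\to\alpha$ from either side and $\theta\to0$ gives our last result.

**Theorem 3.** *For the model of Section 2.1 and every sufficiently small $\sigma>0$, there is an exponent $\alpha$ with*

$$1-e^{-c/\sigma^2}\le\alpha<1,$$

*where $c>0$ depends only on $p$ and $a$, such that $\mathbb P(|u_0^*|>y)=y^{-\alpha+o(1)}$ as $y\to\infty$. Moreover, as $N\to\infty$,*

$$\frac{\log|\bar u_N|}{\log N}\longrightarrow\frac1\alpha-1>0\qquad\text{in probability.}$$

## 4 Summary and conclusions

For the average-conserved Gaussian model of Section 2.1 in dimensions one and two, the variance and the node values have different phase diagrams.

| Multiplicative noise | Variance [1, 2] | Node values |
|---|---|---|
| $\sigma=0$ | grows like $\sqrt t$ or $\log t$ | diverge in probability |
| $0<\sigma<\sigma_0$ | grows exponentially | reach a stationary law |
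| $\sigma\max_za_z\ge2$ | grows exponentially | diverge in probability |

Stability in the middle regime does not make the algorithm succeed. The initial average is forgotten, and it is replaced by a nearly Cauchy error of size $\sigma_n/\sigma$. Averaging over as many as $\exp(e^{c/\sigma^2})$ nodes leaves the law of this error almost unchanged. Averaging over sufficiently large cubes makes it worse.

We have not located the upper threshold, nor shown that the stable values of $\sigma$ form an interval. The decay rate is bounded on both sides for the moment of order $1/2$, but on one side only for almost every sample. The higher-order kernels considered in [1], such as the biharmonic one, are not covered. Their heat kernels change sign at every scale, and we do not know whether weak multiplicative noise stabilizes them.
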